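\documentclass[10pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Jamming of an interior point method with a quasi-tangential subproblem on linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiu and Chen replace the null space constraint of the tangential subproblem by a quadratic penalty. In this paper, we ask whether the resulting quasi-tangential step is as safe as the exact one. It is not, even for linear programs. We first describe the infeasible points at which either method can jam when the constraints are linear. It follows that the exact method can jam only from a set of starting points of measure zero. We then construct, for every choice of the algorithmic parameters, a strictly feasible, nondegenerate linear program with three equations on which the quasi-tangential method converges to an infeasible point from an open set of starting points. The failure persists under perturbation of the data, and no fixed relaxation tolerance or step fraction, however small, excludes it.
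\end{abstract}

\textbf{keywords:} Interior point method; quasi-tangential subproblem; linear constraints; jamming; global convergence

\section{Introduction}

In this paper, we study line search interior point methods for the problem
\begin{equation}\label{P}
\min\ f(x)\quad\textrm{s.t.}\quad c(x):=Ax-b=0,\quad x\geq0,
\end{equation}
where $f:\R^n\to\R$ has a locally Lipschitz gradient and $A\in\R^{m\times n}$ has rank $m$. These methods start from a point $x_0>0$, which need not satisfy the equations, and work on the barrier problem
\begin{equation}\label{B}
\min\ \varphi^\mu(x):=f(x)-\mu\sum_{i=1}^n\ln x^{(i)}\quad\textrm{s.t.}\quad c(x)=0 .
\end{equation}
Qiu and Chen \cite{QC} split the search direction into a normal step and a \emph{quasi-tangential} step. The latter may leave the null space of the constraint Jacobian, at the price of a penalty with weight $1/\nu$. The parameter $\nu$ is halved until the departure is a small fraction of the current infeasibility, or of a trust-funnel bound on it \cite{GT}. Their convergence theorem assumes the linear independence constraint qualification (LICQ) at every accumulation point, feasible or not. This is an assumption on the run, and it leaves open what the relaxation does on a well-posed problem.

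The danger is \emph{jamming}: the iterates are pressed against the bounds before they become feasible. W\"achter and Biegler \cite{WB00} found this behavior on a problem with a nonlinear equation, and it was analyzed further in \cite{BSV,BMN,SF}. In particular, Sporre and Forsgren \cite{SF} relate it to divergence of the multipliers. Known remedies include scaled trust regions \cite{BGN}, restoration phases \cite{WB06} and nonlinear slack updates \cite{HY}. For linear programs, exact and inexact infeasible methods converge when they are confined to a neighborhood of the central path \cite{KMM,FJM}.

Without such a neighborhood, the closest negative results that we know concern convergence to non-optimal feasible points. Mascarenhas \cite{Mas} showed that affine scaling can fail on a degenerate linear program with step fraction $0.999$, whereas fractions up to $2/3$ are always safe \cite{TM}. Vanderbei \cite{Van} obtained failure for every step size, but on a semi-infinite program. Cartis \cite{Car} gave linear programs on which a Mehrotra-type corrector fails. An affine scaling method with an infeasible start is analyzed under a nondegeneracy assumption in \cite{MT}.

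We compare the exact and the quasi-tangential step on feasible problems of the form \eqref{P}. Under a boundedness assumption, which is not needed for linear programs with positive costs, the exact method can jam only if $x_0$ lies in one of finitely many proper subspaces. No constraint qualification is required. On a nondegenerate problem, a relaxation with tolerance $\kappa$ can at most thicken these subspaces by $O(\kappa)$ (Corollary \ref{cor}).

Our main result is that the thickening does occur (Theorem \ref{main}). For every choice of the parameters there is an open set of strictly feasible data $(A,b)$ with $m=3$ on which, whatever the objective, the method of \cite{QC} jams from an open set of starting points. To our knowledge, this is the first failure of W\"achter--Biegler type that has linear constraints and is stable under perturbation of both the data and the starting point. It needs neither curvature, nor degeneracy, nor long steps. The number of variables in our examples is very large.

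The paper is organized as follows. Section 2 recalls the algorithm, and Section 3 determines where it can jam. In Section 4 we construct a discrete dynamical system with a trapping region. In Section 5 we realize this system by the algorithm. Section 6 contains some remarks.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, $a_i$ is the $i$th column of $A$, $X=\diag(x)$ and $Z=\diag(z)$. The $i$th component of an iterate $x_k$ is $x_k^{(i)}$. The auxiliary vectors of Sections 4 and 5 have subscripted components.

\section{Algorithm Description}

We only need the inner loop of \cite{QC}, in which $\mu>0$ is fixed. Write
\[
c_k=c(x_k),\quad h_k=\|c_k\|,\quad g_k=\nabla\varphi^\mu(x_k),\quad \Sigma_k=X_k^{-1}Z_k,\quad \tilde W_k=H_k+\Sigma_k .
\]
Throughout, $\{H_k\}$ is a bounded sequence of symmetric positive semidefinite matrices. Since $A$ has full rank and $\tilde W_k$ is positive definite, the Levenberg--Marquardt term and the Hessian shift of \cite{QC} are never used.

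The normal step is $v_k=-A^T(AA^T)^{-1}c_k$, and the quasi-tangential step $t_k$ solves
\[
\min_t\ (g_k+\tilde W_kv_k)^Tt+\frac12t^T\Big(\tilde W_k+\frac1{\nu_k}A^TA\Big)t .
\]
With $d_k=v_k+t_k$, $r_k=At_k$ and $\lambda_{k+1}=r_k/\nu_k$, this is equivalent to
\begin{equation}\label{sys}
\tilde W_kd_k+g_k+A^T\lambda_{k+1}=0,\qquad c_k+Ad_k=r_k=\nu_k\lambda_{k+1}.
\end{equation}
An iteration is an \emph{$f$-iteration} if
\begin{equation}\label{switch}
-g_k^Td_k\geq\sigma_1h_k^{\sigma_2},
\end{equation}
and an \emph{$h$-iteration} otherwise. A value of $\nu_k$ is accepted if
\begin{equation}\label{test}
\|r_k\|\leq\begin{cases}\kappa_1h_k^{\max},&\textrm{if \eqref{switch} holds},\\ \kappa_2h_k,&\textrm{otherwise}.\end{cases}
\end{equation}
The stopping test uses an optimality error $E_\mu$ for \eqref{B}. We only need that $E_\mu(x,\lambda,z)\geq\|c(x)\|$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
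\textsc{Algorithm 1: Inner Loop of \cite{QC} for Linear Constraints}
\begin{description}
\item[Step 0] Choose $\tau,\rho,\kappa_1,\kappa_2,\kappa_h,\bar\kappa_h\in(0,1)$, $\mu,\sigma_1,\sigma_2,\kappa_\epsilon,\nu_{-1}>0$ and $\kappa_\sigma\geq1$. Given $x_0,z_0>0$ and $\lambda_0$, let $h_0^{\max}=\max\{h_0,\min(10,E_\mu(x_0,\lambda_0,z_0))\}$ and $k=0$.
\item[Step 1] Stop if $E_\mu(x_k,\lambda_k,z_k)\leq\kappa_\epsilon\mu$.
\item[Step 2] Let $\nu_k$ be the first of $\nu_{k-1},\nu_{k-1}/2,\dots$ for which the solution of \eqref{sys} satisfies \eqref{test}.
\item[Step 3] Let $\alpha_k^{\max}$ be the largest $\alpha\in(0,1]$ with $x_k+\alpha d_k\geq(1-\tau)x_k$. In an $h$-iteration take $\alpha_k=\alpha_k^{\max}$. In an $f$-iteration take the first $\alpha_k$ among $\alpha_k^{\max},\alpha_k^{\max}/2,\dots$ with $\varphi^\mu(x_k+\alpha_kd_k)\leq\varphi^\mu(x_k)+\rho\alpha_kg_k^Td_k$. Let $x_{k+1}=x_k+\alpha_kd_k$.
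\item[Step 4] Let $z_{k+1}$ be the projection of $\mu X_k^{-1}e-\Sigma_kd_k$ onto the box
\begin{equation}\label{box}
\mu/\kappa_\sigma\leq x_{k+1}^{(i)}z_{k+1}^{(i)}\leq\kappa_\sigma\mu,\qquad i=1,\dots,n .
\end{equation}
\item[Step 5] In an $f$-iteration let $h_{k+1}^{\max}=h_k^{\max}$. In an $h$-iteration let $h_{k+1}^{\max}=\max\{\kappa_hh_k^{\max},\bar\kappa_hh_k+(1-\bar\kappa_h)h_{k+1}\}$. Increase $k$ and go to Step 1.
\end{description}}}
\medskip

\emph{Remark:} By \eqref{sys},
\begin{equation}\label{conv}
c(x_k+\alpha d_k)=(1-\alpha)c_k+\alpha r_k .
\end{equation}
Hence an $h$-iteration does not increase the infeasibility, $h_k\leq h_k^{\max}$, and $\{h_k^{\max}\}$ is non-increasing. The line search of \cite{QC} also requires $\|c(x_k+\alpha d_k)\|$ to be at most $h_k^{\max}$ in an $f$-iteration, and at most $(1-\rho)h_k+\rho\|c_k+\alpha Ad_k\|$ in an $h$-iteration. Both requirements hold automatically here, so we have omitted them.

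The \emph{exact variant} of Algorithm 1 replaces Step 2 by solving \eqref{sys} with $\nu_k=0$. This gives the usual tangential step, with $At_k=0$. We put $\kappa=\max\{\kappa_1,\kappa_2\}$ for Algorithm 1 and $\kappa=0$ for the exact variant. A run \emph{jams} if it is infinite and $h_k\not\to0$.

\section{Global convergence analysis}

This section treats Algorithm 1 and its exact variant together. Of Step 4 it uses only the bounds \eqref{box}.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item There is $x^*\geq0$ with $Ax^*=b$.
\item Either $\{x_k\}$ is bounded, or $f$ is linear with positive coefficients and $H_k=0$ for all $k$.
\end{enumerate}
\end{assumption}

We begin by recalling a classical bound on scaled pseudoinverses.

\begin{lemma}[\cite{Ste,Tod}]\label{ST}
If $A$ has full row rank, then $\|DA^T(ADA^T)^{-1}\|$ is bounded over all positive definite diagonal matrices $D$.
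\end{lemma}

\begin{lemma}\label{limit}
Under Assumption \ref{ass}, suppose that the run jams. Then $\sum_k\alpha_k<\infty$ and $\{d_k\}$ is bounded. In particular, $\{x_k\}$ converges.
\end{lemma}
\begin{proof}
Since $Ad_k=r_k-c_k$ is bounded, so is $d_k'=\Sigma_k^{-1}A^T(A\Sigma_k^{-1}A^T)^{-1}Ad_k$, by Lemma \ref{ST}. The vector $d_k''=d_k-d_k'$ satisfies $Ad_k''=0$ and $(d_k'')^T\Sigma_kd_k'=0$. So \eqref{sys} gives
\begin{equation}\label{dec}
(d_k'')^T(\Sigma_k+H_k)d_k''=-(d_k'')^T(g_k+H_kd_k'),
\end{equation}
whence $\|\Sigma_k^{1/2}d_k''\|\leq\|\Sigma_k^{-1/2}(g_k+H_kd_k')\|$. For $k\geq1$ we have $\Sigma_k^{-1/2}\leq\sqrt{\kappa_\sigma/\mu}\,X_k$, and $X_kg_k=X_k\nabla f(x_k)-\mu e$. Thus $\{d_k\}$ is bounded whenever $\{x_k\}$ is.

Next, suppose that $\{x_k\}$ and $\{X_k^{-1}d_k\}$ are bounded. Then $\alpha_k^{\max}$ is bounded away from zero, and $\varphi^\mu(x_k+\alpha d_k)\leq\varphi^\mu(x_k)+\alpha g_k^Td_k+O(\alpha^2)$ uniformly for $\alpha\leq\alpha_k^{\max}$. By \eqref{switch} there is then $\chi>0$ with
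\begin{equation}\label{alow}
\alpha_k\geq\chi\min\{1,h_k^{\sigma_2}\}\quad\textrm{for all }k.
\end{equation}

Assume now that $\sum\alpha_k=\infty$. As the run jams, $\bar h=\lim h_k^{\max}$ is positive. By \eqref{conv} we have $h_{k+1}\leq(1-\alpha_k)h_k+\alpha_k\kappa h_k^{\max}$, so $\limsup h_k\leq\kappa\bar h$. An $h$-iteration with large $k$ would give $h_{k+1}^{\max}\leq\max\{\kappa_hh_k^{\max},h_k\}<\bar h$, which is impossible. Hence all late iterations are $f$-iterations, and $\varphi^\mu(x_k)$ is eventually non-increasing. In both cases of Assumption \ref{ass}(ii), the iterates therefore stay in a compact subset of the open orthant. So \eqref{alow} holds, and the Armijo condition gives $\sum\alpha_kh_k^{\sigma_2}<\infty$. Together these imply $h_k\to0$, a contradiction.

Thus $\sum\alpha_k<\infty$. It remains to bound $\{x_k\}$ in the linear case. There \eqref{dec} and \eqref{box} yield, for $k\geq1$,
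\[
\nabla f^Td_k''=-(d_k'')^T\Sigma_kd_k''+\mu e^TX_k^{-1}d_k''\leq n\kappa_\sigma\mu/4 .
\]
Hence $f(x_{k+1})\leq f(x_k)+O(\alpha_k)$, and $\{x_k\}$ is bounded.
\end{proof}

LICQ at a point $\bar x\geq0$ means that the columns $a_i$ with $\bar x^{(i)}>0$ span $\R^m$. The next theorem shows that a weaker condition already excludes jamming.

\begin{theorem}\label{where}
Under Assumption \ref{ass}, suppose that the run jams, and let $\bar x=\lim x_k$. Then $b$ and the columns $a_i$ with $\bar x^{(i)}>0$ together do not span $\R^m$.
\end{theorem}
\begin{proof}
Let $\mathcal B=\{i:\bar x^{(i)}>0\}$, $\mathcal V=\operatorname{span}\{a_i:i\in\mathcal B\}$ and $\bar c=A\bar x-b\neq0$. Denote the diagonal entries of $\Sigma_k$ by $\Sigma_k^{(i)}$. By \eqref{sys} and Lemma \ref{limit},
\begin{equation}\label{comp}
\Sigma_k^{(i)}d_k^{(i)}=\mu/x_k^{(i)}-a_i^T\lambda_{k+1}+O(1).
\end{equation}
Taking $i\in\mathcal B$ shows that the projection of $\lambda_{k+1}$ on $\mathcal V$ is bounded. If $\mathcal V=\R^m$, then \eqref{comp} and \eqref{box} show that $X_k^{-1}d_k$ is bounded, and \eqref{alow} contradicts $\sum\alpha_k<\infty$.

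It remains to exclude the case $\dim\mathcal V=m-1$, $b\notin\mathcal V$. Let $w\perp\mathcal V$ be the unit vector with $w^Tb<0$, and put $\Lambda_k=w^T\lambda_{k+1}$. Then $\lambda_{k+1}=\Lambda_kw+O(1)$. For $i\notin\mathcal B$, \eqref{comp} gives $d_k^{(i)}=-\Lambda_ka_i^Tw/\Sigma_k^{(i)}+o(1)$. Multiplying the second equation of \eqref{sys} by $w^T$, we obtain
\[
\Lambda_k\Big(\nu_k+\sum_{i\notin\mathcal B}(a_i^Tw)^2/\Sigma_k^{(i)}\Big)\longrightarrow w^T\bar c=-w^Tb>0 .
\]
So $\Lambda_k>0$ for large $k$. Since $w^TAx^*<0$, some $i\notin\mathcal B$ has $a_i^Tw<0$. For this $i$, \eqref{comp} gives $d_k^{(i)}>0$ for all large $k$. This contradicts $0<x_k^{(i)}\to0$.
\end{proof}

Let $\mathcal E$ be the union of the sets $\{x:Ax\in\mathcal U\}$, where $\mathcal U$ ranges over the proper subspaces of $\R^m$ that are spanned by $b$ and a possibly empty set of columns of $A$. It is a finite union of proper subspaces of $\R^n$.

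\begin{corollary}\label{cor}
Under Assumption \ref{ass}, suppose that the run from $x_0$ jams. Then $m\geq2$, and the following hold.
\begin{enumerate}[(1)]
\item For the exact variant, $x_0\in\mathcal E$.
\item For Algorithm 1, suppose that $b$ is not in the span of any $m-1$ columns of $A$, and that $x_0$ lies in a bounded set $\Omega$. Then $\operatorname{dist}(x_0,\mathcal E)\leq C\kappa$, where $C$ depends only on $A$, $b$ and $\Omega$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the notation above, the proper subspace $\mathcal U=\mathcal V+\R b$ contains $\bar c\neq0$, so $m\geq2$. Put $\pi=\prod_k(1-\alpha_k)$. By \eqref{conv} and \eqref{test},
\[
\|\bar c-\pi c_0\|\leq\kappa h_0^{\max}.
\]
If $\kappa=0$, then $\pi>0$ and $Ax_0=c_0+b\in\mathcal U$. This proves (1).

In case (2) we have $\|\bar c\|\geq\operatorname{dist}(b,\mathcal V)\geq h_*$, where $h_*>0$ depends only on $A$ and $b$. Also $h_0\leq h_0^{\max}\leq h^*$, where $h^*$ depends only on $A$, $b$ and $\Omega$. If $\kappa\leq h_*/(2h^*)$, then $\pi\geq h_*/(2h^*)$ and $\operatorname{dist}(Ax_0,\mathcal U)\leq\kappa h^*/\pi$. The claim follows because $A$ has full row rank. For larger $\kappa$ it follows from $0\in\mathcal E$ and the boundedness of $\Omega$.
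\end{proof}

\section{A model iteration with a trapping region}

The model of this section will describe the scaled iterate $x/\sqrt{\kappa_\sigma\mu\nu}$. Two of its components, $p$ and $q$, stand for large groups of variables that always decrease. When $p$ falls below $1$, the parameter $\nu$ is halved and the scaled iterate is multiplied by $\sqrt2$. So $(p,q)$ runs again and again along nearly the same curve. The other components are called \emph{brakes}. A brake grows along most of this curve and shrinks only on short arcs. On those arcs, however, a large brake limits the step length, so $p$ and $q$ wait until it has shrunk.

\subsection{The model}

Let $K=\kappa_\sigma^2$, and let $\ell_1,\dots,\ell_P$ be affine functions of two variables, to be chosen below. A \emph{state} is a positive vector $\Xi=(p,q,\xi_1,\dots,\xi_P)$. With it we associate
\[
s=p^2,\qquad\psi=p^2q^2,\qquad J=p+1/q,\qquad y_j=1/\xi_j,
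\]
and the \emph{signals} $\ell_j=\ell_j(s,\psi)$. A \emph{step} takes arbitrary weights $\omega_j\in[1,K]$ and produces the state $\hat\Xi$ given by
\begin{equation}\label{model}
\begin{gathered}
\hat p=p(1-\theta p),\qquad\hat q=q(1-\theta p^2q),\qquad\hat\xi_j=\xi_j(1-\theta\omega_j\xi_j\ell_j),\\
\theta=\tau/\max\{p,\ p^2q,\ \omega_1\xi_1\ell_1,\dots,\omega_P\xi_P\ell_P\}.
\end{gathered}
\end{equation}
A \emph{round} is a sequence of steps that continues from $\hat\Xi$ if $\hat p>1$, ends if $\hat p<1$, and may do either if $\hat p=1$. If it ends, its \emph{output} is $\sqrt2\,\hat\Xi$.

We call $\Delta=s-\hat s=\theta p^2(p+\hat p)$ the \emph{advance} of a step. For $1\leq s\leq2.1$ we have $\theta\leq\Delta\leq7\theta$, and \eqref{model} gives
\begin{align}
&\Delta\leq\frac{7y_j}{\ell_j},\qquad\frac{\Delta\ell_j}7\leq\hat y_j-y_j\leq\frac{K\Delta\ell_j}{1-\tau}&&\textrm{if }\ell_j>0,\label{on}\\
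&1+\frac{\Delta|\ell_j|\xi_j}7\leq\frac{\hat\xi_j}{\xi_j}\leq1+K\Delta|\ell_j|\xi_j,\qquad\hat y_j\geq y_j-K\Delta|\ell_j|&&\textrm{if }\ell_j\leq0,\label{off}\\
&0\leq\hat J-J=\frac{\theta^2p^4q}{1-\theta p^2q}\leq\frac{p^4q}{1-\tau}\Delta^2.\label{J}
\end{align}

\subsection{Choice of the brakes}

Let $J_*=1+\sqrt2$. If $J=J_*$, then $\psi=\Psi(s)$, where
\[
\Psi(s)=\frac{s}{(J_*-\sqrt s)^2}=\sum_{i\geq0}(i+1)J_*^{-i-2}s^{1+i/2}.
\]
The series shows that $\Psi''>0$ on $[1/2,3]$. For $u\neq u'$ in this interval, let $\Psi_{u,u'}$ be the affine function that agrees with $\Psi$ at $u$ and $u'$. Then
\[
\Psi(s)-\Psi_{u,u'}(s)=G(s,u,u')(s-u)(s-u'),
\]
where the second divided difference $G$ is smooth and positive on $[1/2,3]^3$.

Let $0<\beta\leq1/40$ and $\delta>0$ be such that $1/\beta$ and $\beta/\delta$ are integers. We take one brake for each multiple $u$ of $\delta^3$ in each of the following two ranges:
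\[
\begin{array}{llll}
\textrm{type I:}&u\in[1+\beta,\,2+\beta/2],&u'=u-\beta,&\ell(s,\psi)=\Psi_{u,u'}(s)-\psi,\\[2pt]
\textrm{type II:}&u\in[1-\beta,\,1+3\beta],&u'=2-\beta,&\ell(s,\psi)=\psi-\Psi_{u,u'}(s).
\end{array}
\]
The \emph{reference signal} $\bar\ell(s)=\ell(s,\Psi(s))$ is positive on $(u',u)$ for type I, and outside $[u,u']$ for type II. In both cases, as $s$ decreases, it becomes positive at $u$ and negative at $u'$.

A brake is \emph{early} if $u>3/2$ and \emph{late} otherwise. Its \emph{charging interval} is $[1.1,1.3]$ if it is early and $[1.7,1.9]$ if it is late. On this interval $\bar\ell$ is negative, and both of its zeros are at distance at least $0.07$. So there are absolute constants $\chi_0\in(0,1)$ and $L>1$ such that $\bar\ell\leq-8\chi_0$ on the charging interval and $|\bar\ell|\leq L-1$ on $[1/2,3]$. We put $Y=\chi_0/40$ and fix $\beta$ so small that
\begin{equation}\label{beta}
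5\beta KL/(1-\tau)\leq Y/2 .
\end{equation}
From now on $\delta$ is sufficiently small. The constants $\chi$, $\beta'$ and those implied by $O(\cdot)$ in this section depend only on $\tau$, $K$ and $\beta$.

\subsection{Analysis of a round}

In the next four lemmas we consider a round whose first state satisfies
\begin{equation}\label{start}
|s-2|\leq\delta,\quad|J-J_*|\leq\delta,\quad y_j\leq\delta^6\textrm{ for early brakes},\quad y_j\leq Y\textrm{ for late brakes}.
\end{equation}
An initial part of the round is \emph{slow} if all its steps have $\Delta\leq\delta^2$. The advances of a slow part add up to less than $2$.

\begin{lemma}\label{signal}
There are $\beta'\in(0,\beta/4]$ and $\chi>0$ such that the following hold along a slow part, for every brake.
\begin{enumerate}[(1)]
\item $|J-J_*|\leq\delta+O(\delta^2)$ and $\ell=\bar\ell(s)+O(\delta)$. In particular $|\ell|\leq L$, and $\ell\leq-7\chi_0$ on the charging interval.
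\item Call $\{|s-u|\leq\beta'\}$ the rising window and $\{|s-u'|\leq\beta'\}$ the falling window. Outside both windows, $|\ell|\geq\chi$ and $\ell$ has the sign of $\bar\ell(s)$. A step that starts in the rising window increases $\ell$ by at least $\chi\Delta$. A step that starts in the falling window decreases $\ell$ by at least $\chi\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
As long as $|J-J_*|\leq2\delta$, the number $q=1/(J-p)$ is bounded, and \eqref{J} shows that the total change of $J$ is $O(\sum\Delta^2)=O(\delta^2)$. The bound on $J$ follows by induction. The difference $\psi-\Psi(s)=s/(J-\sqrt s)^2-\Psi(s)$ is a smooth function of $(s,J)$ that vanishes for $J=J_*$. So it is $O(\delta)$, and in one step it changes by $O(\delta\Delta+\Delta^2)=O(\delta\Delta)$. Since $\ell-\bar\ell(s)=\pm(\psi-\Psi(s))$, we get (1).

We have $\bar\ell'(u)\leq-\beta\min G$ and $\bar\ell'(u')\geq\beta\min G$, and $\bar\ell''=\pm\Psi''$ is bounded. Choose $\beta'$ so that $|\bar\ell'|\geq\frac12\beta\min G$ within distance $2\beta'$ of $u$ and of $u'$. Outside the windows, $|\bar\ell|\geq(\beta')^2\min G$. Now (2) follows from the error estimates above.
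\end{proof}

\begin{lemma}\label{charge}
Along a slow part, the increases of each $y_j$ add up to at most $Y/2$. Moreover, $y_j\leq\delta^6$ at the first state below the charging interval of brake $j$.
\end{lemma}
\begin{proof}
By Lemma \ref{signal}, the steps with $\ell_j>0$ start in at most two intervals of total length at most $4\beta+2\beta'+\delta$. Their advances therefore add up to at most $5\beta$. The first claim follows from \eqref{on} and \eqref{beta}. In particular, $y_j<2Y=\chi_0/20$ throughout.

The steps that start in the charging interval have total advance at least $0.2-\delta^2$. By \eqref{off}, they satisfy $\hat y_j\leq y_j^2/(y_j+\chi_0\Delta)$. Those with $y_j\geq\chi_0\delta^2$ decrease $y_j$ by at least $\chi_0\Delta/2$, so their total advance is less than $0.1$. Each of the others satisfies
\[
\hat y_j\leq\frac{y_j}{1+\Delta/\delta^2}\leq2^{-\Delta/\delta^2}y_j .
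\]
On leaving the interval we thus have $y_j\leq\delta^22^{-0.09/\delta^2}\leq\delta^6$.
\end{proof}

Next we show that the brakes keep all steps short, however close $\tau$ is to $1$.

\begin{lemma}\label{slow}
Every step of the round has $\Delta\leq\delta^2$.
\end{lemma}
\begin{proof}
Consider a step all of whose predecessors satisfy the bound. It starts at some $s\in[1,2+\delta]$. Use type I if $s\geq1+2\beta$ and type II otherwise. Every multiple $u$ of $\delta^3$ with $|u-s|\leq\beta'+\delta^3$ belongs to a brake of this type, and $s$ is outside the falling windows of these brakes. By Lemma \ref{signal}, the current signal is at most $-\chi$ for the smallest such $u$ and at least $\chi$ for the largest. The signals for neighboring values of $u$ differ by $O(\delta^3)$. Hence one of these brakes, say $j$, has
\[
\delta^3\leq\ell_j=O(\delta^3).
\]
As $\ell_j<\chi$, the current state lies in its rising window.

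We had $y_j\leq\delta^6$ at the start of the round if $j$ is early, and at the first state below $1.7$ if $j$ is late. From then until the rising window was entered, the signal was negative and $y_j$ did not increase. Inside the window, the signal has grown by at least $\chi\Delta$ in each step. So the earlier steps in the window with positive signal have signals $O(\delta^3)$ and total advance $O(\delta^3)$. By \eqref{on}, we now have $y_j=O(\delta^6)$. Therefore $\Delta\leq7y_j/\ell_j=O(\delta^3)$, which is at most $\delta^2$.
\end{proof}

Thus Lemmas \ref{signal} and \ref{charge} hold along the whole round. The point of the next lemma is that its bound on a brake does not involve the sizes of the other brakes.

\begin{lemma}\label{upper}
The round is finite. There is a non-decreasing function $F$, depending on $\delta$ but not on the first state or the weights, such that if $\xi_j\leq M$ at some state of the round, then $\xi_j\leq F(M)$ at that state and all later ones.
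\end{lemma}
\begin{proof}
Call a brake \emph{active} in a step if its signal is positive at the start of that step. By Lemma \ref{signal}, each brake changes its status at most twice. So the round splits into at most $2P+1$ \emph{segments} on which the set of active brakes is constant. Active brakes decrease, so $\theta$ is bounded away from zero on each segment. As $\Delta\geq\theta$, each segment is finite.

It suffices to find a bound of the required form within one segment, and to compose it $2P+1$ times. Let $\xi_j\leq M$, with $M\geq1$, at the start of some step of a segment. Put
\[
M_1=M,\qquad\eta_i=\frac1{2KLM_i},\qquad M_{i+1}=2M_i(1+2KLM_i),\qquad i=1,2,3 .
\]
From this step on, cut the segment into three consecutive blocks and a remainder. Block $i$ is the shortest run of steps with total advance at least $\eta_i$, or all that is left if there is no such run. If $\xi_j\leq M_i$ at the start of block $i$, then \eqref{off} gives $y_j\geq1/M_i-KL\eta_i=1/(2M_i)$ at the start of each of its steps, and $\xi_j\leq M_{i+1}$ at its end. So $\xi_j\leq M_4$ through the three blocks.

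Suppose that the remainder is not empty. We claim that every active brake has signal at least $\chi\eta_3$ at the start of each step of block 2. This is clear outside its windows. If the step starts in the rising window, then so do all earlier steps of the segment, because the signal is negative just before that window. Block 1 has then raised the signal above $\chi\eta_1\geq\chi\eta_3$. If the step starts in the falling window, then likewise so do all later steps of the segment. The signal is still positive after block 3, which lowers it by at least $\chi\eta_3$. This proves the claim.

By \eqref{on}, every active brake has $y\geq\chi\eta_2\eta_3/7$ from the end of block 2 to the end of the segment. So in the remainder $\theta$ is at least a constant multiple of $\eta_2\eta_3$, and there are $O(1/(\eta_2\eta_3))$ steps. Each of them satisfies $\hat\xi_j\leq\xi_j(1+KL\xi_j)$. This bounds $\xi_j$ by a non-decreasing function of $M$.
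\end{proof}

We now fix $\delta$ and collect these results.

\begin{theorem}\label{trap}
There are a compact set $\mathcal S$ of states, whose interior contains a state with $1.2<p<\sqrt2$, an integer $T$ and a number $\rho_0>0$ with the following properties.
\begin{enumerate}[(1)]
\item Every round that starts in $\mathcal S$ has at most $T$ steps, and its output lies in the interior of $\mathcal S$.
\item Every step of such a round has $\hat s\geq0.9$ and $\hat p/p,\ \hat q/q\in[0.9,\,1-2\rho_0]$.
\item Every affine function of $(s,\psi)$ is a nonnegative combination of $1,\ell_1,\dots,\ell_P$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each brake, the interval $[u'+\beta/3,\,u'+2\beta/5]$ lies in $[1,2-\delta]$, and $\ell\geq\chi$ on it. So every round satisfying \eqref{start} crosses this interval. By \eqref{on}, the brake then satisfies $\xi_j\leq M_0$, where $M_0$ does not depend on the first state. Let $\mathcal S$ be the set of states that satisfy \eqref{start} and
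\[
\xi_j\leq M_*:=2\max\{F(M_0),\delta^{-6}\},\qquad j=1,\dots,P .
\]

We check that the output satisfies all these inequalities strictly. It has $\xi_j\leq\sqrt2F(M_0)<M_*$. An early brake is inactive after its charging interval, so Lemma \ref{charge} gives the output value $y_j\leq\delta^6/\sqrt2$. For a late brake the same lemma gives $y_j\leq\delta^6+Y/2<Y$. If $\hat\Xi$ is the result of the last step, then $1-\delta^2\leq\hat s\leq1$, so the output has $|s-2|\leq2\delta^2<\delta$. Its value of $J$ is
\[
\sqrt2\,\hat p+\frac{\hat J-\hat p}{\sqrt2}=\frac{\hat J+\hat p}{\sqrt2}.
\]
Since $J_*=(J_*+1)/\sqrt2$, this differs from $J_*$ by at most $(\delta+O(\delta^2))/\sqrt2<\delta$.

Throughout the round $\xi_j\leq F(M_*)$, so $\theta$ has a uniform positive lower bound. Together with $\theta\leq\Delta\leq\delta^2$, this gives $T$ and (2).

For (3), take the signal of type II with $u=1+\beta$, and add to it the signal of type I with $u=1+\beta$ or with $u=2$. By strict convexity of $\Psi$, the two sums are positive multiples of $1+\beta-s$ and of $s-2+\beta$. These two functions add up to a negative constant. So the cone generated by $1,\ell_1,\dots,\ell_P$ contains all constants, hence $\pm s$, and hence $\pm\psi$.
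\end{proof}

The trapping region tolerates errors. We call $\Xi'$ an \emph{$\epsilon$-step} from $\Xi$ if it lies within distance $\epsilon$ of the result of some step from $\Xi$. An \emph{$\epsilon$-orbit} is a sequence $\Xi_0,\Xi_1,\dots$ such that, for each $k$ and some $\epsilon$-step $\Xi'$ from $\Xi_k$, either
\[
p'\geq1-\epsilon\ \textrm{ and }\ \Xi_{k+1}=\Xi',\qquad\textrm{or}\qquad p'\leq1+\epsilon\ \textrm{ and }\ \Xi_{k+1}=\sqrt2\,\Xi' .
\]
A transition of the second kind is a \emph{rescaling}.

\begin{lemma}\label{robust}
There is a compact set $\mathcal C\supset\mathcal S$ of states with $s\geq0.8$ such that the following holds for all small $\epsilon>0$. Let $\Xi_0,\dots,\Xi_k$ be an $\epsilon$-orbit with $\Xi_0\in\mathcal S$, and let $\Xi'$ be an $\epsilon$-step from $\Xi_k$. Then $\Xi_k,\Xi'\in\mathcal C$ and $p'/p_k,\ q'/q_k\in[0.8,\,1-\rho_0]$. Moreover, any $T$ consecutive transitions include a rescaling.
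\end{lemma}
\begin{proof}
The step \eqref{model} is continuous in the state and the weights. Since rounds from $\mathcal S$ have at most $T$ steps, all their states lie in a compact subset of the open orthant on which $s\geq0.9$. Let $\mathcal C$ be a small compact neighborhood of this subset.

It suffices to prove the claims up to the first rescaling, and to show that this rescaling lands in $\mathcal S$. Suppose that this fails for a sequence $\epsilon\to0$. The first failure occurs within $T$ transitions. Along a subsequence it is of the same kind and occurs at the same index, and the first states and the weights converge. The limit is an initial part of a round from $\mathcal S$. By Theorem \ref{trap}, the inclusions and the bounds on the ratios hold for it with a margin, so they cannot have failed. If there were no rescaling in the first $T$ transitions, the limit could be continued to a round with more than $T$ steps. This is also impossible.
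\end{proof}

\section{Failure of global convergence}

We now build constraints on which Algorithm 1 follows the model. Let $b_2=\kappa_2/2$ and $b_1=\sqrt{1-b_2^2}$, and define $\gamma>0$ by
\begin{equation}\label{gamma}
\frac{b_1^2}{(1+\gamma)^2}+b_2^2=\kappa_2^2 .
\end{equation}
Let $b=-B(b_1,b_2,0)^T$, where $B>\max\{10,\kappa_\epsilon\mu\}$. For an integer $N\geq1$ put
\[
w_0=(1,0,0)^T,\qquad w_1=\gamma^{-1}(-1,\,b_1/b_2,\,0)^T,\qquad w_2=\gamma^{-1}(0,0,N)^T .
\]
The matrix $A$ has $n=N^4+N^3+P$ columns $a_i=\sqrt\gamma\,N^{-2}\tilde a_i$, where
\[
\tilde a_i=\begin{cases}
w_0&\textrm{for $N^4$ indices (the first group)},\\
w_1-(0,0,1)^T&\textrm{for $N^3$ indices (the second group)},\\
l_0w_0+l_1w_1+l_2w_2&\textrm{for the brake with signal }l_0+l_1s+l_2\psi .
\end{cases}
\]

The \emph{state} of a positive vector $\xi\in\R^n$ consists of its first component $p$ in the first group, its first component $q$ in the second group, and its brake components. Its \emph{spread} is the largest value of $\ln(\xi_i/\xi_{i'})$ with $i,i'$ in the same group. A vector $\omega\in\R^n$ is \emph{admissible} if $\omega_i=1$ on both groups and $\omega_i\in[1,K]$ on the brakes. Define
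\[
\bar D=\diag(\omega_i\xi_i^2),\qquad\bar r=-(I+A\bar DA^T)^{-1}b,\qquad U_i=\omega_i\xi_ia_i^T\bar r .
\]

\begin{lemma}\label{big}
Let $\xi$ have spread zero, let $\omega$ be admissible, and put $\phi=b_1/(1+\gamma p^2)$. As $N\to\infty$, uniformly for bounded states,
\[
\bar r/B=(\phi,b_2,0)^T+O(1/N).
\]
Moreover, up to $O(1/N)$, the number $\tilde a_i^T\bar r/B$ equals $\phi$ on the first group, $\phi p^2$ on the second group, and $\phi\ell_j(s,\psi)$ for brake $j$.
\end{lemma}
\begin{proof}
Write $\bar r=B(R_1,R_2,R_3/N)^T$ and $R=(R_1,R_2,R_3)$. Then $\tilde a_i^T\bar r/B=O(\|R\|)$ for all $i$, and
\[
\bar r=-b-\gamma N^{-4}\sum_i\omega_i\xi_i^2(\tilde a_i^T\bar r)\,\tilde a_i .
\]
Multiply the third row by $N$. Up to errors $O(\|R\|/N)$, the three rows read
\[
(1+\gamma p^2)R_1=b_1,\qquad R_2=b_2,\qquad R_3=q^2(b_1R_2/b_2-R_1).
\]
This triangular system has a uniformly bounded inverse, so $R=(\phi,\,b_2,\,\gamma p^2q^2\phi)+O(1/N)$. Hence $(w_0^T\bar r,\,w_1^T\bar r,\,w_2^T\bar r)/B=\phi\,(1,s,\psi)+O(1/N)$, and the claims follow.
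\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let the parameters in Step 0 of Algorithm 1 be arbitrary. There are an integer $n$ and a nonempty open set $\mathcal D\subset\R^{3\times n}\times\R^3$ such that every $(A,b)\in\mathcal D$ has the following properties.
\begin{enumerate}[(1)]
\item The matrix $A$ has rank $3$, $b\neq0$, and $Ax=b$ has a strictly positive solution.
\item For every objective $f$ and every $M_H\geq0$ there is a nonempty open set of starting points $(x_0,z_0)$ from which Algorithm 1 jams, for all $\lambda_0$ and all positive semidefinite $H_k$ with $\|H_k\|\leq M_H$. Every iteration is an $h$-iteration, and $x_k$ converges R-linearly to the infeasible point $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Choice of $N$.} Take $\Xi_*$ in the interior of $\mathcal S$ with $1.2<p_*<\sqrt2$. Fix $\epsilon<0.1$ such that Lemma \ref{robust} holds and $p_*/\sqrt2<1-\epsilon$. For $\eta_0\geq0$ let
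\[
\mathcal C(\eta_0)=\{\eta\Xi:\ \Xi\in\mathcal C,\ \eta>0,\ \eta_0\leq\eta\leq\sqrt2\}.
\]
By Lemma \ref{big} we can fix $N$ so that the following hold for spread zero and admissible $\omega$.
\begin{enumerate}[(i)]
\item On $\mathcal C(0)$ we have $\sum_iU_i>0$.
\item On $\mathcal C(0)$ we have $\|\bar r\|<\kappa_2\|b\|$ if $p\geq1+\epsilon$, and $\|\bar r\|>\kappa_2\|b\|$ if $p\leq1-\epsilon$.
\item On $\mathcal C$ we have $U_i>0$ in both groups, and the state of the vector with components $\xi_i(1-\tau U_i/\max_lU_l)$ is an $(\epsilon/2)$-step from the state of $\xi$.
\end{enumerate}
Indeed, $\sum U_i$ is a positive multiple of $N^4p\phi+O(N^3\|\Xi\|)$, and $\|\Xi\|/p$ is bounded on $\mathcal C(0)$. This gives (i). Property (ii) follows from \eqref{gamma}. Finally, up to a common positive factor, the $U_i$ converge to $p$, $p^2q$ and $\omega_j\xi_j\ell_j$, uniformly on $\mathcal C$. Comparison with \eqref{model} gives (iii).

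Having fixed $N$, choose $\eta_0\in(0,1)$ so small that
\begin{equation}\label{small}
\|A\bar DA^T\|\leq\tfrac12(1/\kappa-1)
\end{equation}
whenever the state is $\eta\Xi$ with $\Xi\in\mathcal C$ and $\eta\leq\eta_0$, the spread is at most $1$, all $\omega_i\leq2K$, and $A$ is within distance $1$ of the matrix constructed above.

Since $w_0,w_1,w_2$ form a basis, Theorem \ref{trap}(3) shows that the columns of $A$ positively span $\R^3$. This property persists under small perturbations. It yields $x'\geq0$ with $Ax'=b-Ae$, and $x'+e$ is a strictly positive solution. So (1) holds near the constructed data.

\emph{One iteration.} For an iterate $(x,z)$ and a trial value $\nu$ put
\[
\xi=\frac{x}{\sqrt{\kappa_\sigma\mu\nu}},\qquad\omega_i=\frac{\kappa_\sigma\mu}{x^{(i)}z^{(i)}},\qquad D=(\nu\tilde W)^{-1}.
\]
Then $\bar D=(\nu\Sigma)^{-1}$ and $D\preceq\bar D$. Halving $\nu$ multiplies $\xi$ by $\sqrt2$, and \eqref{box} says that $\omega_i\in[1,K]$. The system \eqref{sys} becomes
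\begin{equation}\label{scaled}
(I+ADA^T)r=c-A\tilde W^{-1}g,\qquad d=-DA^Tr-\tilde W^{-1}g .
\end{equation}
Let $x\to0$ with $\xi$ and $\omega$ bounded. Then $\Sigma^{-1/2}=O(\|x\|)$ and $\Sigma^{-1/2}g=O(1)$. From
\[
\tilde W^{-1}=\Sigma^{-1/2}(I+\Sigma^{-1/2}H\Sigma^{-1/2})^{-1}\Sigma^{-1/2}
\]
we get $\tilde W^{-1}g=O(\|x\|)$ and $D=\bar D+O(\|x\|^2)$. Also $c=-b+O(\|x\|)$. If $\xi$ stays in a compact subset of the open orthant, then $\sqrt\nu$ is of the order of $\|x\|$, and \eqref{scaled} gives
\begin{equation}\label{asym}
r=\bar r+O(\|x\|),\qquad-\frac{d^{(i)}}{x^{(i)}}=\frac{U_i+O(\|x\|)}{\sqrt{\kappa_\sigma\mu\nu}},\qquad-g^Td=\mu\sum_i\frac{d^{(i)}}{x^{(i)}}+O(1).
\end{equation}

The quantities $\bar r$ and $U_i$ are continuous in $(A,b,\xi,\omega)$, and $\mathcal C(\eta_0)$ is compact. So (i)--(iii) and \eqref{asym} provide $\vartheta\in(0,0.1]$ and $\epsilon_1,\epsilon_2>0$, of which only $\epsilon_2$ depends on $f$ and $M_H$, with the following property. Suppose that the data are within $\epsilon_1$ of those constructed, that $\omega$ is within $\epsilon_1$ of an admissible vector, that the spread is at most $\vartheta$, and that $\|x\|\leq\epsilon_2$. Then:
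\begin{enumerate}[(a)]
\item If the state is in $\mathcal C(\eta_0)$, then $-g^Td<0$, so \eqref{switch} fails. The value $\nu$ is accepted if $p\geq1+\epsilon$ and rejected if $p\leq1-\epsilon$.
\item If the state is in $\mathcal C$, then $\alpha^{\max}<1$. The state of $x^+=x+\alpha^{\max}d$, scaled with the same $\nu$, is an $\epsilon$-step from the current state.
\item In the situation of (b), the weights after Step 4 are admissible.
\end{enumerate}
To see (c), note that before the projection in Step 4 the product of the new $i$th primal and dual components is
\[
\frac{(x^+)^{(i)}}{x^{(i)}}\Big(\mu-x^{(i)}z^{(i)}\frac{d^{(i)}}{x^{(i)}}\Big).
\]
In both groups this tends to $+\infty$ as $x\to0$, by (iii) and \eqref{asym}. The projection therefore resets it to $\kappa_\sigma\mu$, and the new weight is $1$.

\emph{The spread.} In the situation of (b), suppose also that $p$ and $q$ are multiplied by factors in $[0.8,1-\rho_0]$. The unperturbed columns in a group are equal. So within a group we have $(x^+)^{(i)}/x^{(i)}=1-\varsigma\xi_i+o(1)$, where $\varsigma$ does not depend on $i$ and the error tends to zero uniformly as $\epsilon_1,\epsilon_2\to0$. Since $\vartheta\leq0.1$, it follows that $\varsigma\xi_i\in[\rho_0/2,\,1/2]$ throughout the group. For scalar $\xi$ in this range,
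\[
\frac{d\ln(\xi(1-\varsigma\xi))}{d\ln\xi}=\frac{1-2\varsigma\xi}{1-\varsigma\xi}\in[0,\,1-\rho_0/2].
\]
Hence the new spread is at most $(1-\rho_0/2)\vartheta+o(1)$. We decrease $\epsilon_1$ and $\epsilon_2$ so that this is at most $\vartheta$. Let $\mathcal D$ be an open ball of radius at most $\epsilon_1$ around the constructed data, on which (1) holds and $\|b\|>\max\{10,\kappa_\epsilon\mu\}$.

\emph{The first iteration.} Let $\nu_*=2^{-l}\nu_{-1}$ with $l$ large. Consider the starting points for which $x_0/\sqrt{\kappa_\sigma\mu\nu_*}$ has spread less than $\vartheta$ and a state $\Xi_0\in\mathcal S$ close to $\Xi_*$, and for which $\|\omega-e\|<\epsilon_1$. They form a nonempty open set. As $l$ is large, $x_0$ is small, so $h_0>10$ and $h_0^{\max}=h_0$.

A trial value $2^i\nu_*$ with $i\geq1$ gives the state $2^{-i/2}\Xi_0$, which has $p<1-\epsilon$. If $2^{-i/2}\geq\eta_0$, this value is rejected by (a). Otherwise \eqref{small} and \eqref{scaled} give
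\[
\|r\|\geq\frac{2\kappa}{1+\kappa}\big(\|b\|-O(\|x_0\|)\big)>\kappa h_0,
\]
so it is rejected in either case of \eqref{test}. The value $\nu_*$ is accepted by (a). Thus $\nu_0=\nu_*$.

\emph{Induction.} Let $\Xi_k$ be the state of $x_k$ scaled with $\nu_k$. Assume that $\Xi_0,\dots,\Xi_k$ is an $\epsilon$-orbit, that the spread at $x_k$ is at most $\vartheta$, and that the weights are within $\epsilon_1$ of an admissible vector. By Lemma \ref{robust}, $\Xi_k\in\mathcal C$. So $\|x_k\|=O(\sqrt{\nu_k})=O(\sqrt{\nu_*})$, uniformly in $k$. For large $l$ this gives $\|x_k\|\leq\epsilon_2$ and $h_k>\kappa_\epsilon\mu$, and the algorithm does not stop.

By (a), iteration $k$ is an $h$-iteration, so $\alpha_k=\alpha_k^{\max}$. By (b), the state $\Xi'$ of $x_{k+1}$ scaled with $\nu_k$ is an $\epsilon$-step from $\Xi_k$. Lemma \ref{robust} shows that $\Xi'\in\mathcal C$ and supplies the bounds on the factors used above. So the spread remains at most $\vartheta$, and again $\|x_{k+1}\|\leq\epsilon_2$. The new weights are admissible by (c).

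Now apply (a) to Step 2 of iteration $k+1$. If $\nu_k$ is accepted, then $p'>1-\epsilon$ and $\Xi_{k+1}=\Xi'$. If it is rejected, then $p'<1+\epsilon$. In that case $\nu_k/2$ is accepted, because $\sqrt2\,p'\geq\sqrt{1.6}>1+\epsilon$, and $\Xi_{k+1}=\sqrt2\,\Xi'$. In both cases the $\epsilon$-orbit is extended, which completes the induction.

By Lemma \ref{robust}, $\nu_k$ is halved at least once in every $T$ iterations. Hence $\|x_k\|=O(2^{-k/(2T)})$ and $c_k\to-b\neq0$.
\end{proof}

Combining this with Section 3, we can compare the two steps on a single problem.

\begin{corollary}
For every choice of the parameters there is a strictly feasible linear program $\min\{e^Tx:Ax=b,\ x\geq0\}$ with three equations, in which any three columns of $(A\ \,b)$ are linearly independent, such that the following holds with $H_k=0$. The exact variant can jam only if $x_0$ lies in a set of measure zero, while Algorithm 1 jams from a nonempty open set of starting points.
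\end{corollary}
\begin{proof}
The open set $\mathcal D$ contains data in general position. Apply Corollary \ref{cor}(1) and Theorem \ref{main}.
\end{proof}

\section{Further remarks}

The limit $0$ in Theorem \ref{main} is not a stationary point of the infeasibility, since $\min_{x\geq0}\|Ax-b\|^2$ is a convex problem with value zero. The theorem does not contradict \cite{QC}, because LICQ fails at $0$. With $f(x)=\frac12\|x\|^2$, $H_k=I$ and data in general position, all the other assumptions of \cite{QC} hold, and LICQ holds at every feasible point. So their assumption at infeasible accumulation points cannot be dropped, even for strongly convex quadratic programs and almost all starting points.

By \eqref{sys}, the directions in our runs are inexact Newton directions. Their only residual is in the constraint equations, and its relative size is at most $\kappa_2$. Hence Corollary \ref{cor}(1) does not extend to inexact directions with any fixed positive forcing term.

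Our examples depend on the parameters, and the bound in Lemma \ref{upper} forces $n$ to be enormous. They show that a convergence theorem is impossible, but they do not measure how often jamming occurs in practice. We do not know whether there are examples with few variables, or with $m=2$, for all parameter values. The construction also uses the fact that $\nu_k$ decreases in jumps. It does not cover a rule that chooses $\nu_k$ so that \eqref{test} holds with equality.

\end{document}
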